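\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\begin{center}
{\Large \textbf{How many subspaces can SAVE recover from a bounded predictor?}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract.} Call a subspace valid for a predictor if, for every regression depending on the predictor through that subspace, it is spanned by leading eigenvectors of the sliced average variance estimation (SAVE) matrix. We show that a bounded predictor has only finitely many valid subspaces. Over standardized predictors in $\R^d$ of norm at most $D$, the largest number of valid $N$-dimensional subspaces is of exact order $D^{d-N}$. In the plane it equals $\lfloor \pi/(2\arcsin(1/D))\rfloor$, and it is attained by a sum of roots of unity drawn with Vandermonde weights. Any $\delta$-separated family of lines can be made valid with $D=O(1/\delta)$. We also show that the smallest possible worst-case trace of the SAVE matrix off the true subspace is $\exp(-D^2/2+O(\log D))$.

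\bigskip

\noindent\textbf{AMS subject classifications: }62H05, 62G08, 62E10, 52A40.

\noindent\textbf{Key words:} SAVE; bounded predictor; constant variance condition; Fisher consistency; convex body.

\section{Introduction}

\noindent In the multi-index model of Li \cite{li}, a real response $Y$ is tied to a predictor $X$ in $\R^d$ by
\begin{equation}\label{model}
Y=g(\beta_1^TX,\dots,\beta_N^TX,\varepsilon),
\end{equation}
where $1\le N<d$, the noise $\varepsilon$ is independent of $X$, and nothing is assumed about the link $g$. The target is the span of the $\beta_j$, known as the effective dimension reduction (EDR) space. Sliced average variance estimation (SAVE, \cite{CW}, \cite{Cook}) looks for it among the leading eigenvectors of a matrix $\Gamma$ built from $\Cov(X|Y)$. Estimation of $\Gamma$ from independent data is studied in \cite{LiZhu} and \cite{ZhuZhu}. Affossogbe, Nkiet and Ogouyandjou \cite{ANO} treat kernel estimation from a strongly mixing random field. They suppose that the standardized predictor is bounded by a constant $D$ and that $\Gamma$ is positive definite, and they identify the EDR space with the span of the $N$ leading eigenvectors. This raises a question about the population matrix itself: \emph{for a predictor bounded by $D$, for how many EDR spaces can this identification be correct whatever the link?}

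The usual sufficient conditions are that, given the indices, $X$ has a linear conditional mean and a constant conditional covariance. The first holds for all subspaces only for elliptical laws \cite{Eaton}, and both hold for all subspaces only for normal laws (see \cite{Bryc} and \cite[p.~466]{Leeb}). In high dimension they hold approximately for most subspaces (\cite{HallLi}, \cite{Leeb}, \cite{SL}). Luo \cite{Luo} adjusts second-order methods to a family of non-normal elliptical laws. For a bounded predictor, the classical characterization only says that the two conditions fail for some subspace. In the other direction, they hold for the coordinate subspaces of a vector with independent components, and for the two coordinates of a pair of correlated signs, an example usually attributed to Kwapie\'n. We know of no earlier bound on the number of such subspaces, and of no bounded example in fixed dimension with arbitrarily many of them.

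We determine the order of this number for all $d$ and $N$, and its exact value for $d=2$. The upper bounds rest on the observation that each such subspace forces flat faces on the convex hull of the support. The general construction borrows two devices from tomography, namely the moment conditions for the Radon transform \cite{Helgason} and functions that are invisible in finitely many directions \cite{SSW}. Its main difficulty is to keep the density nonnegative up to the edge of its support. The extremal law in the plane is a constrained version of the discrete Coulomb gas on the circle \cite{Gaudin}. Section 2 defines valid subspaces, Section 3 contains the assumptions and the results, and Section 4 is devoted to the proofs.

\section{Valid subspaces for SAVE}

\noindent We work with the standardized predictor $Z=\Sigma^{-1/2}(X-\E(X))$, where $\Sigma=\Cov(X)$. Given a subspace $\cS$ of $\R^d$ of dimension $N$, let $P=P_\cS$ and $Q=Q_\cS$ be the orthogonal projections on $\cS$ and $\cS^\perp$, and put $U=PZ$ and $V=QZ$. A response is \emph{driven by} $\cS$ if it has the form $Y=g(U,\varepsilon)$ with $\varepsilon$ independent of $Z$; this is model (\ref{model}) on the standardized scale. Its SAVE matrix is
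\[
\Gamma(Y)=\E\left[(\mathbf{I}_d-C(Y))^2\right],\qquad C(Y)=R(Y)-r(Y)r(Y)^T,
\]
where $r(Y)=\E(Z|Y)$ and $R(Y)=\E(ZZ^T|Y)$.

We say that $\cS$ is \emph{leading} for a symmetric matrix $A$ if $QAP=0$ and $x^TAx\ge y^TAy$ for all unit vectors $x\in\cS$, $y\in\cS^\perp$. Equivalently, $\cS$ is spanned by eigenvectors for the $N$ largest eigenvalues, ties being broken in its favour. The set of such pairs $(\cS,A)$ is closed, and it is stable under multiplication of $A$ by a positive number. We call $\cS$ \emph{valid} for $Z$ if it is leading for $\Gamma(Y)$ for every response $Y$ driven by $\cS$. This definition allows $\Gamma(Y)$ to have nonzero eigenvalues on $\cS^\perp$, as in \cite{ANO}. It only asks that they do not come first.

Validity can fail in the simplest cases. Let $Z=\sqrt2(\cos\Theta,\sin\Theta)^T$ with $\Theta$ uniform modulo $2\pi$. Let $Y=1$ if $|\Theta|\le 6t$ or $|\Theta-\pi|\le t$, and $Y=0$ otherwise. Then $Y$ is a function of the first coordinate, and $\Gamma(Y)$ is diagonal by symmetry. As $t\to0$, we have $C(1)\to\operatorname{diag}(48/49,0)$ and $C(0)=\mathbf{I}_2+O(t)$, so that
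\[
\Gamma(Y)/\Prob(Y=1)\longrightarrow\operatorname{diag}(49^{-2},1).
\]
For small $t$ the matrix $\Gamma(Y)$ is positive definite, and its leading eigenvector is orthogonal to the EDR direction.

Finally, a response driven by $\cS$ is called \emph{regular} if it has a positive density $f$ on $\R$, if $f$, $fr$ and $fR$ have bounded derivatives of all orders, and if the conditional law of $Y$ given $Z$ determines $U$. The first two requirements imply the smoothness conditions of \cite{ANO}. The third says that the response uses all $N$ indices.

\section{Assumptions and main results}

Only two assumptions are made on the predictor.

\bigskip

\noindent\textbf{Assumption 3.1.} $\E(Z)=0$ and $\E(ZZ^T)=\mathbf{I}_d$.

\bigskip

\noindent\textbf{Assumption 3.2.} $\Vert Z\Vert\le D$ almost surely.

\bigskip

\noindent They can be met if and only if $D\ge\sqrt d$. We denote by $M_{d,N}(D)$ the supremum, over all laws satisfying them, of the number of valid subspaces of dimension $N$. The symbols $c_d$ and $C_d$ stand for positive constants depending only on $d$. The first result shows that the usual sufficient conditions are necessary, even though only the leading eigenvectors are required to be correct.

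\begin{theorem}\label{char}
Under Assumptions 3.1--3.2, $\cS$ is valid if and only if
\begin{equation}\label{lcv}
\E(V|U)=0\quad\text{and}\quad\E(VV^T|U)=Q\quad\text{almost surely.}
\end{equation}
In that case $\Gamma(Y)Q=0$ for every response driven by $\cS$. Otherwise there is a regular response driven by $\cS$ such that $\cS$ is not leading for $\Gamma(Y)$.
\end{theorem}

\noindent In particular, $\Gamma(Y)$ is never positive definite when $Y$ is driven by a valid subspace. Under the assumptions of \cite{ANO}, the identification of the EDR space with the leading eigenspace is therefore always a restriction on the link. The next result shows that boundedness is nevertheless compatible with any finite list of valid lines.

\begin{theorem}\label{real}
Let $d\ge2$ and $0<\delta\le1/2$. Consider a family of lines through the origin of $\R^d$ such that the sine of the angle between any two of them is at least $\delta$. There is a predictor with a bounded density, satisfying Assumptions 3.1--3.2 with $D=C_d/\delta$, for which all these lines are valid.
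\end{theorem}

\noindent We can now answer the question of the introduction.

\begin{theorem}\label{count}
For $1\le N<d$ and $D\ge\sqrt d$,
\[
c_d\,D^{d-N}\le M_{d,N}(D)\le\binom dN\left(\sqrt{2\pi}\,D\right)^{d-N}.
\]
\end{theorem}

\noindent Applied to a maximal $\delta$-separated family, the upper bound shows that the order $1/\delta$ in Theorem \ref{real} cannot be improved. In the plane the problem has an exact solution.

\begin{theorem}\label{plane}
For $D\ge\sqrt2$,
\[
M_{2,1}(D)=\left\lfloor\frac{\pi}{2\arcsin(1/D)}\right\rfloor .
\]
Equivalently, the least radius allowing $m\ge2$ valid lines is $1/\sin(\pi/(2m))$. It is attained in $\mathbb{C}=\R^2$ by $Z=\sum_{\omega\in\mathcal{A}}\omega$, where $\mathcal A$ is a random set of $2m$-th roots of unity containing exactly one element of each pair $\{\omega,-\omega\}$, chosen with probability proportional to $\prod_{\{\omega,\omega'\}\subset\mathcal A,\ \omega\ne\omega'}|\omega-\omega'|$.
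\end{theorem}

\noindent Requiring a density does not change the infimum of the radius. Indeed, let $Z'$ be independent of $Z$ and given by Theorem \ref{real} for the same lines. Then $\sqrt{1-t}\,Z+\sqrt t\,Z'$ has a density and satisfies (\ref{lcv}) for these lines, for every $t\in(0,1)$.

The consequence for estimation does not depend on the smoothing method, nor on the spatial dependence of the sample.

\begin{corollary}\label{est}
Under Assumptions 3.1--3.2, all but at most $\binom dN(\sqrt{2\pi}D)^{d-N}$ subspaces $\cS$ of dimension $N$ drive a regular response $Y$ with the following property. There is $c>0$ such that, whenever symmetric random matrices $\widehat\Gamma_{\mathbf n}$ converge in probability to $\Gamma(Y)$, the orthogonal projections $\widehat P_{\mathbf n}$ on their $N$ leading eigenvectors satisfy $\Prob(\Vert\widehat P_{\mathbf n}-P_\cS\Vert\ge c)\to1$.
\end{corollary}

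\noindent These statements concern exact validity, and the violation may be small. To measure it, put
\[
B_{d,N}(D)=\inf_Z\ \sup_{\cS,\,Y}\ \tr\left(Q_\cS\,\Gamma(Y)\right),
\]
where $Z$ satisfies Assumptions 3.1--3.2, $\dim\cS=N$, and $Y$ is driven by $\cS$.

\begin{theorem}\label{size}
For $1\le N<d$ and $D>\sqrt d$,
\[
\tfrac12\,D^{-4}e^{-D^2/2}\le B_{d,N}(D)\le C_d\,D^{d+2}e^{-D^2/2}.
\]
\end{theorem}

\noindent Thus the number of exactly valid subspaces can grow only polynomially in $D$, while all subspaces can be valid up to an error of the size of a Gaussian tail.

\section{Proofs}

Below, $C$ denotes a constant that depends only on $d$ and may change from line to line.

\subsection{Preliminary results}

We need three lemmas. In the first, $\mathcal K$ is the convex hull of the support of $Z$. Under Assumptions 3.1--3.2 it is compact and contains the origin in its interior.

\begin{lemma}\label{face}
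Suppose that Assumptions 3.1--3.2 and (\ref{lcv}) hold, and put $n=d-N$. For each unit vector $\beta\in\cS$, the face of $\mathcal K$ with outer normal $\beta$ carries a random vector $u_0+V'$, where $u_0\in\cS$ is constant, $V'\in\cS^\perp$, $\E(V')=0$ and $\E(V'V'^T)=Q$. This face contains a simplex parallel to $\cS^\perp$ whose $n$-dimensional volume is at least $\sqrt{(n+1)!}/n!$.
\end{lemma}

\noindent\textit{Proof.} Let $z_0$ maximize $\beta^Tz$ on the support of $Z$, and put $u_0=Pz_0$. The event $\{\Vert U-u_0\Vert\le1/k\}$ has positive probability. Conditionally on it, $V$ has mean $0$ and second moment $Q$, by (\ref{lcv}). Any weak limit point of these conditional laws of $Z$ has the same two properties. It is carried by the points $z$ of the support with $Pz=u_0$, and these points lie in the face.

Let $V'_0,\dots,V'_n$ be independent copies of $V'$, written in an orthonormal basis of $\cS^\perp$. The vectors $(1,V_i')$ have second moment matrix $\mathbf I_{n+1}$. Expanding their determinant shows that its square has mean $(n+1)!$. The simplex with vertices $u_0+V_i'$ has volume $|\det|/n!$, which gives the last claim. \hfill$\square$

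\begin{lemma}\label{identity}
For $n\ge0$ and real $c_1,\dots,c_n$, write $x_j=\pm c_j$ and $s=x_1+\dots+x_n$. Then
\[
F_n:=\sum s(1+s)\prod_{j=1}^n(1-x_j)\prod_{j<k}(x_j-x_k)^2=0,
\]
where the sum is over the $2^n$ choices of signs.
\end{lemma}

\noindent\textit{Proof.} We have $F_0=0$ and $F_1=\sum x_1(1-x_1^2)=0$. Let $n\ge2$ and argue by induction. The polynomial $F_n$ is symmetric, even in each $c_j$, and of degree at most $2n+1$ in each $c_j$. It is therefore a symmetric polynomial in the $y_j=c_j^2$, of degree at most $n$ in $y_1$.

At $y_1=0$ it equals $2y_2\cdots y_n\,F_{n-1}(c_2,\dots,c_n)=0$. At $y_1=y_2$ only the terms with $x_2=-x_1$ remain, and it equals
\[
8y_1(1-y_1)\prod_{k\ge3}(y_1-y_k)^2\,F_{n-2}(c_3,\dots,c_n)=0.
\]
A symmetric polynomial divisible by $y_1-y_2$ is divisible by $(y_1-y_2)^2$. Hence $F_n$ is divisible by $y_1\prod_{k\ge2}(y_1-y_k)^2$, whose degree in $y_1$ is $2n-1>n$. So $F_n=0$. \hfill$\square$

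\begin{lemma}\label{interp}
Let $\beta_1,\dots,\beta_m$ be unit vectors spanning lines as in Theorem \ref{real}. There are an integer $K$ with $5\le K\le C\delta^{-1}\log(4m)$ and homogeneous polynomials $L_1,\dots,L_m$ of degree $K$ on $\R^d$ such that:
\begin{itemize}
\item[(i)] for all $j,l$, the polynomial $L_j(\xi)-\one_{\{j=l\}}(\beta_j^T\xi)^K$ is divisible by the cube of a polynomial vanishing on $\R\beta_l$;
\item[(ii)] in any orthonormal coordinates, the absolute values of the coefficients of $L_j$ sum to at most $C^K$.
\end{itemize}
\end{lemma}

\noindent\textit{Proof.} Put $c=\sqrt{1-\delta^2}$ and $\nu=\lceil\log(4m)/\log(1+\delta)\rceil$. The Chebyshev polynomial $\mathcal T_\nu$ satisfies $\mathcal T_\nu(1/c)\ge\frac12(1+\delta)^\nu\ge2m$. Since it has the parity of $\nu$,
\[
q_j(\xi)=\Vert\xi\Vert^\nu\,\mathcal T_\nu\!\left(\frac{\beta_j^T\xi}{c\Vert\xi\Vert}\right)\Big/\,\mathcal T_\nu(1/c)
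\]
is a homogeneous polynomial of degree $\nu$. We have $q_j(\beta_j)=1$, and $|q_j(\beta_l)|\le1/(2m)$ for $l\ne j$ because $|\beta_j^T\beta_l|\le c$. The matrix $(q_j(\beta_l))$ thus has an inverse whose absolute row sums are at most $2$. This inverse yields combinations $\ell_j$ of $q_1,\dots,q_m$ with $\ell_j(\beta_l)=\one_{\{j=l\}}$. With $s_j(\xi)=(\beta_j^T\xi)^\nu$ and $K=5\nu$, put
\[
L_j=\ell_j^3\,(10s_j^2-15\ell_js_j+6\ell_j^2)=s_j^5+(\ell_j-s_j)^3(6\ell_j^2+3\ell_js_j+s_j^2).
\]
These two expressions give (i). The sum of the absolute values of the coefficients is submultiplicative, and it is at most $3^\nu$ for $\mathcal T_\nu$. This gives (ii). \hfill$\square$

\subsection{Proof of Theorem \ref{char}}

Suppose (\ref{lcv}) holds and $Y$ is driven by $\cS$. Then $\E(V|U,Y)=0$ and $\E(VV^T|U,Y)=Q$. Hence $C(Y)Q=Q$ and $\Gamma(Y)Q=0$. As $\Gamma(Y)$ is positive semidefinite, $\cS$ is leading for it.

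For the converse, let $\mathcal H$ be the convex set of bounded Borel functions $h\ge0$ on $\cS$ with $\E(h(U))=1$. For $h\in\mathcal H$ and small $t>0$, let $Y_{h,t}$ be the binary response with $\Prob(Y_{h,t}=1|Z)=th(U)$. We assume only that $\cS$ is leading for all the matrices $\Gamma(Y_{h,t})$, and we prove (\ref{lcv}). Put
\[
A_h=\mathbf I_d-\E[h(U)ZZ^T]+\E[h(U)Z]\,\E[h(U)Z]^T .
\]
With respect to the law of $Z$, its conditional laws given $Y_{h,t}=1$ and $Y_{h,t}=0$ have densities $h(U)$ and $(1-th(U))/(1-t)=1+O(t)$. Thus $\Gamma(Y_{h,t})=tA_h^2+O(t^2)$. Dividing by $t$ and letting $t\to0$, we see that $\cS$ is leading for $A_h^2$, for every $h\in\mathcal H$.

\bigskip

\noindent$\bullet$ The conditional mean

\bigskip

\noindent Take $h=1+s\phi$, with $\phi$ bounded, $\E(\phi(U))=0$ and $|s|$ small. Then
\[
A_h=-s\,\E[\phi(U)ZZ^T]+s^2z_\phi z_\phi^T,\qquad z_\phi=\E[\phi(U)Z].
\]
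The polynomial $s\mapsto QA_h^2P$ vanishes near $0$. Its coefficient of $s^4$, which is $\Vert z_\phi\Vert^2(Qz_\phi)(Pz_\phi)^T$, is therefore zero. So the vector space formed by the $z_\phi$ is contained in $\cS\cup\cS^\perp$, hence in one of these two subspaces. It contains every $\tau\in\cS$, as one sees by taking $\phi(U)=\tau^TU$. Consequently $\E[\phi(U)V]=0$ for all $\phi$. Since $\E(V)=0$, this gives $\E(V|U)=0$.

\bigskip

\noindent$\bullet$ The conditional covariance

\bigskip

\noindent Now $A_h$ is block diagonal. Its block on $\cS$, denoted by $A_h^\cS$, is the identity minus the covariance of $U$ under the weight $h$. Fix a unit vector $e\in\cS^\perp$ and put $w(U)=\E[(e^TV)^2|U]-1$, so that $e^TA_he=-\E[h(U)w(U)]$. Since $\cS$ is leading for $A_h^2$,
\begin{equation}\label{eig}
|\lambda|\ge\big|\E[h(U)w(U)]\big|\quad\text{for every eigenvalue $\lambda$ of }A_h^\cS .
\end{equation}
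Suppose that $\E(w(U)^2)>0$. As $w(U)$ is centered, it takes both signs with positive probability. Each of the two convex sets
\[
\mathcal H_\pm=\{h\in\mathcal H:\ \pm\E[h(U)w(U)]>0\}
\]
then contains the normalized indicator of a set of diameter less than $1$, for which $A_h^\cS$ is positive definite. By (\ref{eig}), $A_h^\cS$ stays invertible along segments of $\mathcal H_\pm$, so it is positive definite throughout $\mathcal H_+\cup\mathcal H_-$. Apply this to $h=1+sw$ with small $s\ne0$. For a unit vector $\tau\in\cS$, (\ref{eig}) gives
\[
-s\,\E[w(U)(\tau^TU)^2]+s^2(\tau^Tz_w)^2\ge|s|\,\E(w(U)^2).
\]
Adding the inequalities for $s$ and $-s$, dividing by $|s|$ and letting $s\to0$, we reach a contradiction. Hence $w(U)=0$ almost surely for each $e$, and (\ref{lcv}) follows.

\bigskip

\noindent$\bullet$ A regular response

\bigskip

\noindent If (\ref{lcv}) fails, we have shown that $\cS$ is not leading for some $\Gamma(Y_{h,t})$. It is then not leading for any nearby matrix. Let $\tau_1,\dots,\tau_N$ be an orthonormal basis of $\cS$, and let $0<\eta<1$. Define $J$ by
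\[
\Prob(J=i\,|Z)=(1-\eta)\Prob(Y_{h,t}=i\,|Z),\qquad
\Prob(J=2k+i\,|Z)=\frac{\eta}{2N}\left(1+(-1)^i\frac{\tau_k^TU}{D}\right)
\]
for $i\in\{0,1\}$ and $1\le k\le N$. Then $\Gamma(J)=\Gamma(Y_{h,t})+O(\eta)$, and we fix $\eta$ so that $\cS$ is not leading for $\Gamma(J)$.

Let $Y=J+\sigma\zeta$, with $\zeta$ standard normal and independent of $(Z,J)$. The functions $f$, $fr$ and $fR$ are finite combinations of translates of a normal density. These translates are linearly independent, so the law of $Y$ given $Z$ determines that of $J$ given $Z$, and hence $U$. Thus $Y$ is regular. Moreover $r(Y)=\E[\E(Z|J)|Y]$, and rounding $Y$ recovers $J$ with probability tending to one as $\sigma\to0$. So $r(Y)\to\E(Z|J)$ in $L^2$, and likewise $R(Y)\to\E(ZZ^T|J)$. By boundedness $\Gamma(Y)\to\Gamma(J)$, and a small $\sigma$ gives the required response. \hfill$\square$

\subsection{Proof of Theorem \ref{real}}

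Let the lines be spanned by unit vectors $\beta_1,\dots,\beta_m$, and let $\theta_{jl}$ be their angles. Put $\rho=\Lambda/\delta$, where $\Lambda$ is a large constant, to be chosen in terms of $d$ only. The constants $C$ do not depend on $\Lambda$. For $j\neq l$ put $a_{jl}=\rho\sin\theta_{jl}\ge\Lambda$. Comparing areas of spherical caps gives
\begin{equation}\label{pack}
m\le C\rho^{d-1},\qquad\#\{l\ne j:\ a_{jl}\le t\}\le Ct^{d-1}\quad(t\ge1).
\end{equation}

For $x\in\R^d$ write $u_j=\beta_j^Tx$ and $v_j=Q_jx$, where $Q_j=\mathbf I_d-\beta_j\beta_j^T$. Let $\mathcal W_j$ be the Euclidean space of pairs made of a vector of $\beta_j^\perp$ and a symmetric operator on $\beta_j^\perp$. Define
\[
H_j(v)=(v,\ vv^T-Q_j)\in\mathcal W_j,\qquad T_jp(u)=\int_{\beta_j^\perp}p(u\beta_j+v)H_j(v)\,dv .
\]
A density $p$ satisfies (\ref{lcv}) for $\R\beta_j$ if and only if $T_jp=0$ almost everywhere. The standard normal density $\gamma$ satisfies $T_j\gamma=0$. We truncate $\gamma$ and repair it, first by adding mass far from the origin, and then by a signed correction in a region where $\gamma$ is large enough to absorb it.

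Let $\chi(v)=\exp(-1/(1-\Vert v\Vert^2))\one_{\{\Vert v\Vert<1\}}$. The coordinates of $H_j$ are linearly independent polynomials, so their Gram matrix $\mathcal G_j$ for the weight $\chi$ is invertible. The function $\eta_j=\chi\,\mathcal G_j^{-1}H_j$ satisfies
\begin{equation}\label{dual}
\int_{\beta_j^\perp}\langle w,\eta_j(v)\rangle H_j(v)\,dv=w\qquad(w\in\mathcal W_j).
\end{equation}
Up to an isometry it does not depend on $j$. By the standard Gevrey estimate for $\chi$, its derivatives of order $k$ are bounded by $C^{k+1}(k!)^2$.

\bigskip

\noindent$\bullet$ Nonnegative correction for $|u|>\rho$

\bigskip

\noindent Put $b=\sqrt{d+1}$. The uniform law on the ball of radius $b$ in $\beta_j^\perp$ has covariance $Q_j$, so $H_j$ integrates to zero over this ball. For a bounded Borel function $w:\R\to\mathcal W_j$, define
\[
S_jw(x)=\Vert\eta_j\Vert_\infty\Vert w(u_j)\Vert\,\one_{\{\Vert v_j\Vert\le b\}}-\langle w(u_j),\eta_j(v_j)\rangle .
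\]
Then $S_jw\ge0$, $T_jS_jw=-w$ by (\ref{dual}), and
\begin{equation}\label{lip}
|S_jw(x)-S_jw'(x)|\le C\Vert w(u_j)-w'(u_j)\Vert\,\one_{\{\Vert v_j\Vert\le b\}} .
\end{equation}
Let $I=\{u:\rho<|u|\le2\rho\}$ and $\Vert w\Vert_*=\sup_ue^{u^2/8}\Vert w(u)\Vert$. Take $\Lambda\ge4b$. Consider $j\ne l$ and a point $x$ with $u_l\in I$ and $\Vert v_l\Vert\le b$. Since $v_j=u_lQ_j\beta_l+Q_jv_l$, we have $a_{jl}-b\le\Vert v_j\Vert\le2a_{jl}+b$. Therefore
\begin{equation}\label{inward}
u_j^2=u_l^2+\Vert v_l\Vert^2-\Vert v_j\Vert^2\le u_l^2+b^2-(a_{jl}-b)^2\le u_l^2-a_{jl}^2/2 .
\end{equation}
Let $w,w':\R\to\mathcal W_l$ vanish outside $I$. Using (\ref{lip}) and (\ref{inward}), and integrating $\Vert H_j\Vert$ over the ball of radius $2a_{jl}+b$, we obtain
\[
\Vert T_jS_lw-T_jS_lw'\Vert_*\le C a_{jl}^{d+1}e^{-a_{jl}^2/16}\,\Vert w-w'\Vert_* .
\]
By (\ref{pack}), the sum of these Lipschitz constants over $l\ne j$ is at most $C\sum_{k\ge\lfloor\Lambda\rfloor}(k+1)^{2d}e^{-k^2/16}$. This is less than $1/2$ for large $\Lambda$.

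Let $p_0=\gamma\one_{\{\Vert x\Vert\le2\rho\}}$. We have $|p_0-\gamma|\le e^{-3\rho^2/2}e^{-\Vert x\Vert^2/8}$, hence $\Vert T_jp_0\Vert_*\le Ce^{-3\rho^2/2}$. By the contraction principle for the norm $\max_j\Vert w_j\Vert_*$, the system
\[
w_j=\one_I\Big(T_jp_0+\sum_{l\ne j}T_jS_lw_l\Big),\qquad1\le j\le m,
\]
has a solution with $\max_j\Vert w_j\Vert_*\le Ce^{-3\rho^2/2}$. Put $p_1=p_0+\sum_lS_lw_l$. Then $p_1\ge p_0$, and $p_1$ vanishes outside the ball of radius $3\rho$. The system gives $T_jp_1=0$ on $I$, and (\ref{inward}) gives $T_jp_1(u)=0$ for $|u|>2\rho$. In summary,
\begin{equation}\label{outer}
T_jp_1(u)=0\quad(|u|>\rho),\qquad|p_1-\gamma|\le Cm\,e^{-3\rho^2/2}e^{-\Vert x\Vert^2/8}.
\end{equation}

\bigskip

\noindent$\bullet$ Correction of the moments

\bigskip

\noindent Take $K$ and $L_1,\dots,L_m$ from Lemma \ref{interp}. By (\ref{pack}), $K\le C\rho\log\rho$. Call a quantity \emph{negligible} if it is at most
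\[
\exp\left(-\tfrac32\rho^2+C\rho\log^2\rho\right).
\]
This property is preserved under multiplication by $m$, $e^{2\rho}$ or $(CK)^{CK}$. Let $\pi_\alpha$ be the products of Legendre polynomials that are orthonormal on $[-1,1]^d$, and put
\[
\psi_0=\one_{[-1,1]^d}\sum_{|\alpha|\le K+1}\Big(\int_{\R^d}(p_1-\gamma)\pi_\alpha\Big)\pi_\alpha .
\]
Then $p_1-\psi_0$ and $\gamma$ have the same moments up to order $K+1$. For $|\alpha|\le K+1$ we have $|\pi_\alpha(x)|\le C^K(1+\Vert x\Vert)^{K+1}$, so (\ref{outer}) shows that $\Vert\psi_0\Vert_\infty$ is negligible.

Put $g_j=T_j(p_1-\psi_0)=T_j(p_1-\gamma-\psi_0)$. This function vanishes outside $[-\rho,\rho]$, and its supremum norm is negligible. Since $H_j$ has degree two, $\int u^kg_j(u)\,du=0$ for $0\le k\le K-1$.

\bigskip

\noindent$\bullet$ Signed correction for $|u|\le\rho$

\bigskip

\noindent Because of these vanishing moments, the $K$-fold primitive
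\[
G_j(u)=\int_{-\infty}^u\frac{(u-t)^{K-1}}{(K-1)!}\,g_j(t)\,dt
\]
also vanishes outside $[-\rho,\rho]$. Its weak derivatives of order at most $K$ are bounded by $e^{2\rho}\Vert g_j\Vert_\infty$. Define
\[
\Phi_j(x)=\langle G_j(u_j),\eta_j(v_j)\rangle,\qquad\psi_j=L_j(\partial)\Phi_j .
\]
The function $\psi_j$ vanishes outside the ball $\mathcal B=\{\Vert x\Vert^2\le\rho^2+1\}$. By Lemma \ref{interp}(ii) and the bounds on the derivatives of $G_j$ and $\eta_j$, the norm $\Vert\psi_j\Vert_\infty$ is negligible.

By Lemma \ref{interp}(i), in the coordinates $(u_l,v_l)$ each term of the operator $L_j(\partial)-\one_{\{j=l\}}(\beta_j^T\partial)^K$ contains at least three derivatives in $v_l$. Its adjoint therefore annihilates $\phi(u_l)H_l(v_l)$ for every smooth $\phi$. Also $(\beta_j^T\partial)^K\Phi_j=\langle g_j(u_j),\eta_j(v_j)\rangle$. Integration by parts and (\ref{dual}) give
\[
\int_\R\phi\;T_l\psi_j\,du=\int_{\R^d}\psi_j(x)\,\phi(u_l)H_l(v_l)\,dx=\one_{\{j=l\}}\int_\R\phi\,g_j\,du .
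\]
Hence $T_l\psi_j=\one_{\{j=l\}}g_j$ almost everywhere, and
\[
p=p_1-\psi_0-\sum_{j=1}^m\psi_j
\]
satisfies $T_lp=0$ almost everywhere, for every $l$.

Outside $\mathcal B$ we have $p=p_1\ge0$. On $\mathcal B$ we have $p_1\ge\gamma\ge(2\pi)^{-d/2}e^{-(\rho^2+1)/2}$, whereas $\sum_{j=0}^m\Vert\psi_j\Vert_\infty$ is negligible. Since $\rho\ge\Lambda$, a large enough $\Lambda$ makes $p>0$ on $\mathcal B$. For $j\ge1$, $\psi_j$ is orthogonal to the polynomials of degree less than $K$. So $p$ has the same moments of orders $0$, $1$ and $2$ as $\gamma$. It is thus a bounded probability density satisfying Assumptions 3.1--3.2 with $D=3\Lambda/\delta$. All the lines are valid by Theorem \ref{char}. \hfill$\square$

\subsection{Proof of Theorem \ref{count}}

Put $n=d-N$.

\bigskip

\noindent$\bullet$ Upper bound

\bigskip

\noindent Let $\cS_1,\dots,\cS_m$ be distinct valid subspaces of dimension $N$; they satisfy (\ref{lcv}) by Theorem \ref{char}. Let $\mathcal F$ be a uniformly distributed subspace of dimension $n+1$. Almost surely each $\cS_j\cap\mathcal F$ is a line. These lines are almost surely distinct, because $\dim(\cS_j\cap\cS_l)+\dim\mathcal F\le d$ for $j\ne l$. Let $J_j\in[0,1]$ be the factor by which $P_{\mathcal F}$ multiplies $n$-dimensional volumes in $\cS_j^\perp$.

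If $\beta$ is either unit vector of $\cS_j\cap\mathcal F$, the face of $P_{\mathcal F}\mathcal K$ with outer normal $\beta$ is the projection of the corresponding face of $\mathcal K$. By Lemma \ref{face}, its $n$-dimensional volume is at least $J_j\sqrt{(n+1)!}/n!$. The $2m$ normals are distinct, and $P_{\mathcal F}\mathcal K$ is a convex body of $\mathcal F$ contained in the ball of radius $D$. Monotonicity of the surface area of convex bodies gives
\[
2\,\frac{\sqrt{(n+1)!}}{n!}\sum_{j=1}^mJ_j\le(n+1)\kappa_{n+1}D^n,
\]
where $\kappa_k$ is the volume of the unit ball of $\R^k$.

To compute $\E(J_j^2)$, we may take for $\mathcal F$ a coordinate subspace and let $\cS_j^\perp$ have a uniformly distributed orthonormal basis. By the Cauchy--Binet formula, the squares of the $\binom dn$ maximal minors of this basis sum to $1$, and $J_j^2$ is the sum of $n+1$ of them. They all have the same mean, so $\E(J_j)\ge\E(J_j^2)=(n+1)/\binom dN$. Taking expectations,
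\[
m\le\binom dN\frac{\kappa_{n+1}\sqrt{(n+1)!}}{2(n+1)}\,D^n .
\]
The recursion $\kappa_k=2\pi\kappa_{k-2}/k$ yields $\kappa_k^2\,k!\le(2\pi)^k$. As $\sqrt{2\pi}\le2(n+1)$, the upper bound follows.

\bigskip

\noindent$\bullet$ Lower bound

\bigskip

\noindent A vector of $d$ independent symmetric signs shows that $M_{d,N}(D)\ge1$, so we may assume that $D$ is large. In $\R^{n+1}$, a maximal $\delta$-separated family contains at least $c_d\delta^{-n}$ lines. Let $Z'$ be the predictor given for this family by Theorem \ref{real}. Append to it $N-1$ coordinates that are uniform on $[-\sqrt3,\sqrt3]$ and independent of each other and of $Z'$. For each line $\R\beta$ of the family, the subspace $\R\beta\times\R^{N-1}$ satisfies (\ref{lcv}). The new vector has norm at most $C/\delta$, and it remains to take $\delta=C/D$. \hfill$\square$

\subsection{Proof of Theorem \ref{plane}}

\noindent$\bullet$ Upper bound

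\bigskip

\noindent Let $\beta$ be a unit vector on a valid line, and let $e$ be a unit vector orthogonal to it. By Lemma \ref{face}, the face of $\mathcal K$ with outer normal $\beta$ is a segment $\{h\beta+te:-a\le t\le b\}$ with $h>0$, and $[-a,b]$ carries a variable $V'$ of mean $0$ and variance $1$. Thus $a,b>0$ and
\[
0\le\E[(V'+a)(b-V')]=ab-1,
\]
so that $a+b\ge2$. The endpoints of the segment have norm at most $D$. By convexity of $\arcsin$ on $[0,1]$, the segment is seen from the origin under an angle of at least
\[
\arcsin(a/D)+\arcsin(b/D)\ge2\arcsin(1/D).
\]
If there are $m$ valid lines, $\mathcal K$ has $2m$ such edges. Hence $4m\arcsin(1/D)\le2\pi$.

\bigskip

\noindent$\bullet$ The extremal law

\bigskip

\noindent Let $Z=\sum_{\omega\in\mathcal A}\omega$ be as in the statement. The projection of $Z$ on a given direction is largest when $\mathcal A$ consists of $m$ consecutive roots lying in a half-plane. The sum of such roots has modulus $1/\sin(\pi/(2m))$, so $|Z|\le1/\sin(\pi/(2m))$. The law of $Z$ is invariant under rotation by $\pi/m$. Since $m\ge2$, $Z$ is centered and its covariance is a multiple of $\mathbf I_2$. It is now enough to prove that
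\begin{equation}\label{goal}
\E(\operatorname{Re}Z\,|\operatorname{Im}Z)=0,\qquad\E((\operatorname{Re}Z)^2\,|\operatorname{Im}Z)=1 .
\end{equation}
Indeed, (\ref{goal}) gives Assumption 3.1 and the validity of the imaginary axis, whose rotations are $m$ distinct valid lines.

For $\omega\in\mathcal A$, exactly one of $\bar\omega$ and $-\bar\omega$ belongs to $\mathcal A$. So $\mathcal A$ is the disjoint union of
\[
\mathcal A'=\{\omega\in\mathcal A:\bar\omega\in\mathcal A\}\quad\text{and}\quad\mathcal A''=\{\omega\in\mathcal A:-\bar\omega\in\mathcal A\}.
\]
The sum of $\mathcal A'$ is real and the sum of $\mathcal A''$ is purely imaginary. In particular $\mathcal A''$ determines $\operatorname{Im}Z$, and we condition on $\mathcal A''$.

The roots outside $\mathcal A''\cup(-\mathcal A'')$ consist of $\pm1$ and of $n\ge0$ quadruples $\pm c_j\pm i\sqrt{1-c_j^2}$ with $0<c_j<1$. The set $\mathcal A'$ is made of one point $x_0=\pm1$ and of the pairs $\{\omega_j,\bar\omega_j\}$, where $\omega_j=x_j+i\sqrt{1-c_j^2}$ and $x_j=\pm c_j$. All $2^{n+1}$ choices of signs are possible.

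Since $\mathcal A''$ is invariant under the reflection $\omega\mapsto-\bar\omega$, the product of the distances between $\mathcal A'$ and $\mathcal A''$ does not depend on these signs. Neither does $|\omega_j-\bar\omega_j|$. The remaining factors of the weight are
\[
|x_0-\omega_j|^2=2(1-x_0x_j),\qquad|\omega_j-\omega_k|^2|\omega_j-\bar\omega_k|^2=4(x_j-x_k)^2 .
\]
The conditional law of the signs is therefore proportional to
\[
\prod_{j=1}^n(1-x_0x_j)\prod_{1\le j<k\le n}(x_j-x_k)^2,
\]
and $\operatorname{Re}Z=x_0+2s$ with $s=x_1+\dots+x_n$. This law is invariant under the change of all the signs. That proves the first part of (\ref{goal}) and allows us to fix $x_0=1$ in the second. Then $(\operatorname{Re}Z)^2-1=4s(1+s)$, whose conditional mean is zero by Lemma \ref{identity}. \hfill$\square$

\subsection{Proof of Corollary \ref{est}}

By Theorem \ref{count}, it suffices to consider a subspace $\cS$ that is not valid. Take the regular response of Theorem \ref{char}. The leading pairs form a closed set that does not contain $(\cS,\Gamma(Y))$. So there is $c>0$ such that $\cS'$ is not leading for $A$ whenever $\Vert P_{\cS'}-P_\cS\Vert<c$ and $\Vert A-\Gamma(Y)\Vert<c$. The range of $\widehat P_{\mathbf n}$ is leading for $\widehat\Gamma_{\mathbf n}$. Hence $\Vert\widehat\Gamma_{\mathbf n}-\Gamma(Y)\Vert<c$ implies $\Vert\widehat P_{\mathbf n}-P_\cS\Vert\ge c$. \hfill$\square$

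\subsection{Proof of Theorem \ref{size}}

\noindent$\bullet$ Lower bound

\bigskip

\noindent Let $\beta$ be uniform on the unit sphere and independent of $Z$. Put $Q_\beta=\mathbf I_d-\beta\beta^T$, and let $\Gamma_\beta$ be the SAVE matrix of the response $T=\beta^TZ$ for fixed $\beta$. Define
\[
\Delta=\frac{\E\tr(Q_\beta\Gamma_\beta)}{d-1},\qquad
\Omega=\frac{\Vert Z\Vert^2-T^2}{d-1},\qquad
\Xi=\frac{\tr\big(Q_\beta(\mathbf I_d-\Cov(Z|\beta,T))\big)}{d-1}.
\]
The Cauchy--Schwarz inequality gives $\E(\Xi^2)\le\Delta$. Since a variance is at most a second moment, $\Xi\ge1-\E(\Omega|\beta,T)$.

Given $\Vert Z\Vert=a>0$, the variable $T$ has a density $q_a(t)$ proportional to $(a^2-t^2)^{(d-3)/2}$ on $(-a,a)$. Differentiation shows that
\[
\int_t^asq_a(s)\,ds=\frac{a^2-t^2}{d-1}\,q_a(t).
\]
Averaging over $a$, we find that $T$ has a density $q$ on $(0,D)$, and that $\E(\Omega|T=t)=G(t)/q(t)$ there, where $G(t)=\int_t^Dsq(s)\,ds$. Put $k=(q-G)_+^2/q$, with $k=0$ where $q=0$. Jensen's inequality and the symmetry $\beta\mapsto-\beta$ give $\int_0^Dk\le\Delta/2$.

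For $0<\eta<1$ we have $q\le G+\sqrt{kq}\le G+\eta q+k/(4\eta)$. The choice $\eta=1/(D^2+1)$ yields $q\le(1+D^{-2})G+D^2k$. Hence, almost everywhere on $(0,D)$,
\[
-G'(t)=tq(t)\le(1+D^{-2})\,t\,G(t)+D^3k(t).
\]
Multiply by $\exp((1+D^{-2})t^2/2)$ and integrate. Since $G(D)=0$, we get
\[
G(0)\le D^3e^{(D^2+1)/2}\Delta/2 .
\]
On the other hand, $G(0)=\E|T|/2\ge\E(T^2)/(2D)=1/(2D)$. So $\Delta\ge\frac12D^{-4}e^{-D^2/2}$. Finally, given $\beta$, let $\cS$ be uniform among the subspaces of dimension $N$ that contain $\beta$. The response $\beta^TZ$ is driven by $\cS$, and $\E\tr(Q_\cS\Gamma_\beta)=(d-N)\Delta\ge\Delta$. This proves the lower bound.

\bigskip

\noindent$\bullet$ Upper bound

\bigskip

\noindent Let $\zeta$ be standard normal in $\R^d$. By continuity there is $D_0\in(0,D)$ such that $\E(\Vert\zeta\Vert^2\,|\,\Vert\zeta\Vert>D_0)=D^2$. Put $Z=\zeta$ if $\Vert\zeta\Vert\le D_0$, and $Z=D\zeta/\Vert\zeta\Vert$ otherwise. This law is spherical and satisfies Assumptions 3.1--3.2. For $d\ge2$ the $\chi^2_d$ density is log-concave, so its mean residual life is nonincreasing. Therefore $D^2-D_0^2\le d$, and
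\[
\epsilon_0:=\Prob(\Vert\zeta\Vert>D_0)\le CD^{d-2}e^{-D^2/2}.
\]
For any $\cS$, symmetry gives $\E(V|U)=0$ and $\E(VV^T|U)=(1+w(U))Q$, where the function $w$ can be chosen with $|w|\le D^2$ on all of $\cS$. If $Y$ is driven by $\cS$, then $(\mathbf I_d-C(Y))Q=-\E(w(U)|Y)\,Q$. Hence
\[
\tr(Q\,\Gamma(Y))\le(d-N)\,\E(w(U)^2)=\E\big[w(PZ)\,(\Vert QZ\Vert^2-d+N)\big].
\]
The last expectation vanishes when $Z$ is replaced by $\zeta$. The two vectors coincide on $\{\Vert\zeta\Vert\le D_0\}$, and both have conditional mean square norm $D^2$ on the complement. So this expectation is at most $2D^2(D^2+d)\,\epsilon_0\le CD^{d+2}e^{-D^2/2}$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{ANO} M.M.R. Affossogbe, G.M. Nkiet, C. Ogouyandjou, Dimension reduction in spatial regression with kernel SAVE method, arXiv:1909.09996 (2019).

\bibitem{Bryc} W. Bryc, The Normal Distribution: Characterizations with Applications, Lecture Notes in Statistics 100, Springer, 1995.

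\bibitem{Cook} R.D. Cook, SAVE: a method for dimension reduction and graphics in regression, Comm. Statist. Theory Methods 29 (2000) 2109--2121.

\bibitem{CW} R.D. Cook, S. Weisberg, Comment on ``Sliced inverse regression for dimension reduction'', J. Amer. Statist. Assoc. 86 (1991) 328--332.

\bibitem{Eaton} M.L. Eaton, A characterization of spherical distributions, J. Multivariate Anal. 20 (1986) 272--276.

\bibitem{Gaudin} M. Gaudin, Gaz coulombien discret \`a une dimension, J. Physique 34 (1973) 511--522.

\bibitem{HallLi} P. Hall, K.C. Li, On almost linearity of low dimensional projections from high dimensional data, Ann. Statist. 21 (1993) 867--889.

\bibitem{Helgason} S. Helgason, The Radon Transform, 2nd ed., Birkh\"auser, 1999.

\bibitem{Leeb} H. Leeb, On the conditional distributions of low-dimensional projections from high-dimensional data, Ann. Statist. 41 (2013) 464--483.

\bibitem{li} K.C. Li, Sliced inverse regression for dimension reduction, J. Amer. Statist. Assoc. 86 (1991) 316--327.

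\bibitem{LiZhu} Y. Li, L.X. Zhu, Asymptotics for sliced average variance estimation, Ann. Statist. 35 (2007) 41--69.

\bibitem{Luo} W. Luo, On the second-order inverse regression methods for a general type of elliptical predictors, Statist. Sinica 28 (2018) 1415--1436.

\bibitem{SSW} K.T. Smith, D.C. Solmon, S.L. Wagner, Practical and mathematical aspects of the problem of reconstructing objects from radiographs, Bull. Amer. Math. Soc. 83 (1977) 1227--1270.

\bibitem{SL} L. Steinberger, H. Leeb, On conditional moments of high-dimensional random vectors given lower-dimensional projections, Bernoulli 24 (2018) 565--591.

\bibitem{ZhuZhu} L.P. Zhu, L.X. Zhu, On kernel method for sliced average variance estimation, J. Multivariate Anal. 98 (2007) 970--991.

\end{thebibliography}

\end{document}
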